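# Stable Policy Learning without Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy learning algorithm is welfare stable if no experimental unit has much influence on the welfare of its recommendation. Policy-vote bagging achieves stability by assigning treatment through individual lotteries, yet many programs must publish a deterministic rule. Can such a rule be learned stably? Let $\beta$ bound the influence of one of $n$ units. The stability bound on welfare variance vanishes when $\beta=o(n^{-1/2})$. We show that in this range, for every class of deterministic rules with finite VC dimension, minimax regret converges to its value with no data. We then find the minimax rate at every $\beta$ for connected classes, including linear scores and trees. It is $n^{-1/2}+(n\beta)^{-1}$ with individual lotteries, $(n\beta)^{-1/2}$ with one public random seed, and $(n\beta^2)^{-1/2}$ with neither. In the last case stability creates sampling risk: the least worst-case welfare variance of a stable algorithm that learns has order $(n\beta^2)^{-1/2}$, compared with $O(1/n)$ for empirical welfare maximization.

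## 1. Introduction

Public programs usually assign treatment by a rule that can be written down, such as an eligibility score or a short decision tree. A researcher who learns the rule from an experiment may also want it to be stable, so that correcting one record reassigns only a small share of the population.

Barnhard, Opocher, and Singh (2026) give a welfare argument for stability. If replacing one of $n$ observations moves welfare by at most $\beta$, then welfare variance across experiments is at most $n\beta^2/4$. Their method, policy-vote bagging, makes this bound small by using vote shares across subsamples as treatment probabilities. They observe that rounding the shares can undo the stability. We ask whether lotteries are a feature of that method or a requirement for every method. With continuous covariates, a deterministic rule can move its boundary a little at a time, so there is no evident need to randomize.

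Our first contribution is an impossibility theorem. Without a random seed, a totally bounded policy class can be learned with $n\beta^2\to0$ if and only if its closure is convex. For deterministic rules the failure is complete. Each algorithm with $n\beta^2$ small has a population in which almost everyone has a large treatment effect and almost everyone receives the wrong treatment. This happens even in a correctly specified linear model.

Our second contribution is the minimax regret at every level of stability, without logarithmic gaps. The answer depends on where randomization is allowed. At $\beta=n^{-1/2}$, individual lotteries preserve the usual rate $n^{-1/2}$. A single seed drawn before the experiment yields $n^{-1/4}$. With neither, regret does not vanish. The lower bounds hold for every nontrivial VC class and every covariate distribution, because every such class has a population with two optimal rules separated by poor ones. A stable algorithm must pass through the poor rules, which also raises its welfare variance.

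### 1.1 Related work

We use the regret criterion of Manski (2004) and the constrained policy classes of Kitagawa and Tetenov (2018) and Athey and Wager (2021). Manski and Tetenov (2007) and Kitagawa, Lee, and Qiu (2026) derive fractional rules from preferences over sampling risk. Besbes and Rieger (2026) show that averaging attains the minimax rate in a newsvendor problem with sampling risk. Stoye (2009) obtains no-data rules when covariates are rich and policies are unrestricted. Our no-data result holds for classes as small as thresholds, and it is caused by stability.

Uniform stability is due to Bousquet and Elisseeff (2002). It is well known to be trivial for deterministic binary predictions at a fixed point, since these cannot change slightly (Kutin and Niyogi, 2002). Ross and Bagnell (2011) use the same discreteness in an example with two hypotheses. That argument does not apply to welfare stability in a connected class, where we construct consistent deterministic algorithms with $\beta\to0$. Xu, Caramanis, and Mannor (2012) prove a related conflict between stability and sparsity.

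For randomized predictions, Shalev-Shwartz et al. (2010) show that learnability implies stable learnability. Dagan and Feldman (2020) determine the tradeoff for VC classes up to logarithms, under a stronger pointwise requirement. Our rate for individual lotteries is essentially theirs, and we include it as a benchmark. Chakraborty, Luo, and Barber (2026) study minimax estimation of means and regression functions under stability constraints. To our knowledge, the seeded and deterministic rates, the convexity characterization, and the no-data limit are new.

We borrow several ideas. Our fixed-point argument resembles those of Klee (1961) for convexity of Chebyshev sets and Kur, Putterman, and Rakhlin (2023) for admissibility of least squares. Chase, Moran, and Yehudayoff (2023) use topology to limit replicability. Lemma 4 says that VC classes fail a version of the two-piece property of Banchoff (1971). Our algorithm combines chaining, the random thresholds of Impagliazzo et al. (2022), and the distance to instability of Dwork and Lei (2009).

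Section 2 sets up the problem, and Section 3 gives the impossibility results. Section 4 states the minimax rates. Section 5 attains them, and Section 6 shows that they cannot be improved. Section 7 discusses limitations. Proofs are in Appendices A–D.

## 2. Three ways to implement a learned policy

We first describe the experiment, then the constraints on the algorithm, and then the policy class.

### 2.1 Data setting

Covariates $X\in\mathcal X\subseteq\mathbb R^d$ have a known law $\mu$. Write $\langle f,g\rangle=\int fg\,d\mu$, and let $\|\cdot\|_p$ be the $L_p(\mu)$ norm. The model $\mathcal P$ contains every law of $(X,Y(0),Y(1))$ with $X\sim\mu$ and outcomes in $[0,1]$. The conditional average treatment effect is $\tau$.

The sample $S$ consists of $n$ independent observations $(X_i,D_i,Y_i)$, where $D_i$ is an independent fair coin and $Y_i=Y_i(D_i)$. The score $\widetilde Y=(2D-1)(2Y-1)$ lies in $[-1,1]$ and satisfies $\mathbb E(\widetilde Y\mid X)=\tau(X)$.

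Every measurable $\tau$ with $|\tau|\le1$ occurs. Let $P_\tau$ be the population in which, given $X$, the outcome $Y(1)=1-Y(0)$ is Bernoulli with mean $\{1+\tau(X)\}/2$. One observation from $P_\tau$ has density $1+\widetilde y\,\tau(x)$ relative to one observation from $P_0$.

Let $\mathcal G$ contain all measurable policies $G:\mathcal X\to[0,1]$. Welfare is $W_P(G)=\mathbb E\{Y(0)\}+\langle\tau,G\rangle$. An algorithm $A$ is a measurable map from samples to $\mathcal G$, viewed as a subset of $L_1(\mu)$. Its *loss* relative to a class $\Pi$ is $\sup_{G\in\Pi}W_P(G)-W_P\{A(S)\}$. Its regret $R_P(A)$ is the expected loss.

### 2.2 The researcher's constraints

Two samples are *neighbors* if they differ in at most one observation.

**Definition 1 (Stability).** An algorithm is *$\beta$-stable* if $|W_P\{A(S)\}-W_P\{A(S')\}|\le\beta$ for all neighbors $S,S'$ and all $P\in\mathcal P$.

This is the welfare stability of Barnhard et al. (2026), required for every population because the population is unknown. Taking $\tau$ to be the sign of $A(S)-A(S')$ shows that it is equivalent to
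$$\|A(S)-A(S')\|_1\le\beta\quad\text{for all neighbors }S,S'.$$
For deterministic rules, one record can reassign at most a share $\beta$ of the population.

Let $\Pi$ be a class of $\{0,1\}$-valued rules. We compare three kinds of $\beta$-stable algorithm.

- A **fractional** algorithm may recommend any policy in $\mathcal G$. Policy-vote bagging is an example.
- A **seeded** algorithm recommends $A(S,\omega)\in\Pi$, where the seed $\omega$ is independent of $S$. It must be $\beta$-stable for every $\omega$, and its regret averages over $\omega$.
- A **deterministic** algorithm recommends $A(S)\in\Pi$ and has no seed.

Write $\mathfrak R_{\rm frac}(n,\beta)$, $\mathfrak R_{\rm seed}(n,\beta)$, and $\mathfrak R_{\rm det}(n,\beta)$ for $\inf_A\sup_{P\in\mathcal P}R_P(A)$ over each kind.

### 2.3 The policy class

Define the path distance $\varrho(G,G')$ as the infimum of $\ell$ such that a 1-Lipschitz map $[0,\ell]\to(\Pi,\|\cdot\|_1)$ joins $G$ to $G'$.

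**Assumption 1 (Policy class).**

(i) *Simplicity:* $\Pi$ has VC dimension $V<\infty$ and contains two rules that differ with positive probability.

(ii) *Connectedness:* for some $L\ge1$ and some integer $q\ge1$, and for every $j\ge0$, the class $\Pi$ is covered by at most $2^{qj}$ closed $\varrho$-balls of radius $L2^{-j}$.

Only the upper bounds use part (ii). Some connectedness is needed there: if $\Pi$ splits into two parts more than $\beta$ apart, a deterministic $\beta$-stable algorithm can reach only one of them.

**Example 1 (Linear scores).** Let $\Pi$ contain the rules $\mathbf 1\{b_0+b^\top x\ge0\}$, and suppose hyperplanes have $\mu$-measure zero. Along a segment of nonzero coefficient vectors, the rule moves continuously and each person changes treatment at most once. The path length therefore equals the $L_1$ distance. Opposite vectors can be joined through a third, so $\varrho\le2\|\cdot\|_1$. The covering bound (F1) in the appendix then gives Assumption 1.

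**Example 2 (Trees).** Let $\Pi$ contain the decision trees of depth at most $k\ge1$, with cutoffs in $[-\infty,\infty]$, and suppose each covariate has a continuous distribution. Indexing cutoffs by their quantiles writes $\Pi$ as a finite union of Lipschitz images of cubes. Each image contains a constant rule, and trees with one split join the two constant rules. Assumption 1 follows.

## 3. An obstacle: Stability versus simplicity

This section studies algorithms without a seed when $n\beta^2$ is small. Such an algorithm recommends nearly the same policy in most samples from a given population. We can therefore choose a population that defeats its own recommendation.

### 3.1 Stability forces averaging

For $\mathcal H\subseteq\mathcal G$, let $N(\epsilon)$ be the smallest size of an $\epsilon$-net of $\mathcal H$ in $L_1(\mu)$.

**Lemma 1 (A self-defeating population).** *Let $A$ be $\beta$-stable with values in $\mathcal H$. Fix $g_0\in\mathcal G$ and $c>0$ such that $c|g_0-G|\le1$ for every $G\in\mathcal G$. There exists $g\in\mathcal G$ such that, under $P_\tau$ with $\tau=c(g_0-g)$, we have $\mathbb E\{A(S)\}=g$ and, for every $\epsilon>0$,*
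$$\mathbb E\|A(S)-g\|_2^2\le\epsilon+\sqrt{n\beta^2\log N(\epsilon)/2}.$$

In this population, treatment helps wherever the algorithm treats less than $g_0$ and harms wherever it treats more. The algorithm can match the welfare of $g_0$ only by recommending something close to $g_0$.

**Theorem 1 (Stability forces averaging).** *Let $\mathcal H\subseteq\mathcal G$ be nonempty and totally bounded in $L_1(\mu)$. The following are equivalent.*

*(i) There are $\beta_n$-stable algorithms without a seed, with values in $\mathcal H$, such that $n\beta_n^2\to0$ and worst-case regret relative to $\mathcal H$ vanishes.*

*(ii) The closure of $\mathcal H$ is convex.*

Bagging proves that (ii) implies (i). The other direction says that any competing method must also be able to approximate every vote share. A smooth parametric family of treatment probabilities does not escape the obstacle unless its closure is convex.

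### 3.2 Deterministic rules cannot use the data

For deterministic rules, we can identify the limiting regret. Always recommending $G$ has worst-case regret $\sup_{G'\in\Pi}\|G-G'\|_1$. The minimax regret without data is therefore
$$r_0=\inf_{G\in\Pi}\sup_{G'\in\Pi}\|G-G'\|_1>0.$$
Let $G^\star=\mathbf 1\{\tau\ge0\}$ be the first-best rule.

**Theorem 2 (No-data limit).** *Suppose Assumption 1(i) holds and $z=Vn\beta^2\in(0,1]$. Set $\eta=3\sqrt{z\log(e/z)}$. For every deterministic $\beta$-stable algorithm, some $P\in\mathcal P$ satisfies*
$$\|\tau\|_1\ge1-4\eta,\qquad \mathbb E\|A(S)-G^\star\|_1\ge1-2\eta,\qquad R_P(A)\ge r_0-4\eta.$$
*In particular, $r_0-4\eta\le\mathfrak R_{\rm det}(n,\beta)\le r_0$.*

The first inequality says that treatment effects are nearly as large as possible. The second says that nearly everyone is misassigned. The next example shows that the failure requires neither irregular treatment effects nor a misspecified policy class.

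**Example 3 (Correctly specified linear model).** Let $X$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$. Let $\Pi$ contain the rules $\mathbf 1\{b^\top x\ge0\}$ with $|b|=1$, and let $\tau(x)=\theta^\top x$ with $|\theta|\le1$. For every deterministic $\beta$-stable algorithm, some $\theta$ gives regret at least $1-\pi^2n\beta^2/2$ times the largest loss possible in this model.

## 4. The price of stability

We now allow any level of stability. We state the minimax rates and then draw their consequences for sampling risk.

### 4.1 Main result

**Theorem 3 (Minimax regret under stability).** *Under Assumption 1, uniformly over $n\ge1$ and $0<\beta\le1$,*
$$
\begin{aligned}
\mathfrak R_{\rm frac}(n,\beta)&\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac1{n\beta}\Big\},\\
\mathfrak R_{\rm seed}(n,\beta)&\asymp\min\Big\{1,\ \frac1{\sqrt{n\beta}}\Big\},\\
\mathfrak R_{\rm det}(n,\beta)&\asymp\min\Big\{1,\ \frac1{\sqrt{n\beta^2}}\Big\}.
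\end{aligned}
$$
*The constants depend only on $\Pi$ and $\mu$. The lower bounds require only Assumption 1(i).*

With a seed, the effective sample size is $n\beta$. This is also the bag size at which policy-vote bagging is guaranteed to be $\beta$-stable. One public draw thus recovers the regret guarantee of bagged empirical welfare maximization, while the recommendation remains a single score or tree.

Without a seed, the effective sample size is $n\beta^2$. Uniform consistency requires this quantity to diverge, whereas the variance bound of Barnhard et al. (2026, Theorem 1) requires it to vanish.

**Remark 1 (The best guarantee from stability).** That theorem bounds regret plus $\rho$ times welfare variance by $R_P(A)+\rho n\beta^2/4$. Fix $\rho>0$ and minimize $\mathfrak R(n,\beta)+\rho n\beta^2/4$ over $\beta$. Theorem 3 gives order $n^{-1/3}$ for fractional algorithms, $n^{-1/5}$ for seeded algorithms, and $1$ for deterministic algorithms. In the seeded case, the variance being bounded is conditional on the seed.

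### 4.2 Risk interpretation

The difficulty extends beyond the variance bound to the variance itself. Constant algorithms have zero variance, so we compare algorithms whose regret is below a small constant.

**Corollary 1 (Stability creates sampling risk).** *Under Assumption 1, there are $c,C>0$ such that, whenever $Cn^{-1/2}\le\beta\le c$,*
$$\inf_A\sup_{P\in\mathcal P}\mathbb V[W_P\{A(S)\}]\asymp\frac1{\beta\sqrt n},$$
*where the infimum is over deterministic $\beta$-stable algorithms with $\sup_PR_P(A)\le c$. Empirical welfare maximization over a finite $1/n$-net of $\Pi$ has worst-case welfare variance $O(V/n)$.*

For deterministic rules, tightening stability worsens the rates for both regret and variance. Even a small constant $\beta$ raises the variance from $O(1/n)$ to order $n^{-1/2}$.

## 5. A concrete algorithm

One construction attains all three rates. It selects a rule through a sequence of binary comparisons. When a comparison is close, it retreats toward a rule on which both outcomes would agree.

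### 5.1 Select and retreat

We begin by giving rules binary codes and routes of retreat.

**Lemma 2 (Codes and paths).** *Under Assumption 1(ii), there is a nonincreasing positive sequence $a_k\le8L\,2^{-\sqrt{k/q}}$ with the following property. For every $n\ge2$, there are an integer $K=O(\log^2n)$ and 1-Lipschitz paths $\gamma_w:[0,\infty)\to\Pi$, indexed by $w\in\{0,1\}^K$, such that:*

*(i) the rules $G_w=\gamma_w(0)$ form a $1/n$-net of $\Pi$;*

*(ii) if $w$ and $w'$ share their first $k-1$ bits, then $\gamma_w(s)=\gamma_{w'}(s)$ for all $s\ge a_k$.*

Let $\widehat W(G)$ be the average of $\widetilde Y_iG(X_i)$ over the first $\lceil n/2\rceil$ observations. For a string $v$, let $M(v)$ be the maximum of $\widehat W(G_w)$ over codes that begin with $v$. Given *handicaps* $Z_1,\dots,Z_K$, the algorithm has two stages.

1. **Select.** For $k=1,\dots,K$, with $v=w_1\cdots w_{k-1}$, set
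$$\xi_k=M(v1)-M(v0)-Z_k,\qquad w_k=\mathbf 1\{\xi_k\ge0\}.$$
2. **Retreat.** Recommend $\gamma_w(s)$, where
$$s=\max_{k\le K}\big(a_k-n\beta|\xi_k|/16\big)_+.$$

The three versions differ in their handicaps.

- The *seeded* version draws independent $Z_k$ uniformly from $[-t_k,t_k]$, with $t_k=a_k/\sqrt{n\beta}$.
- The *deterministic* version takes disjoint blocks $B_k$ of $\lfloor n/(4k^4)\rfloor$ unused observations and sets $Z_k=n^{-1}\sum_{i\in B_k}(2D_i-1)$. The blocks contain fewer than $n/3$ observations in total.
- The *fractional* version omits the retreat. It averages $G_w$ over independent uniform handicaps with $t_k=8\Sigma\sqrt{a_k}/(n\beta)$, where $\Sigma=\sum_{k\ge1}\sqrt{a_k}$.

### 5.2 Stability and upper bounds

**Lemma 3 (Stability).** *All three versions are $\beta$-stable.*

The retreat provides stability in every sample. The handicaps make close comparisons rare, so that retreat is seldom needed.

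**Proposition 1 (Upper bounds).** *Under Assumption 1, for $n\ge2$ and $0<\beta\le1$, the worst-case regrets of the fractional, seeded, and deterministic versions are at most a constant times $n^{-1/2}+(n\beta)^{-1}$, $(n\beta)^{-1/2}$, and $(n\beta^2)^{-1/2}$, respectively.*

The construction explains the value of a seed. A seeded handicap can be as dispersed as we like. A handicap made from the data must have sensitivity of order $1/n$, so its standard deviation is at most of order $n^{-1/2}$.

## 6. Lower bounds and sharpness

Could another algorithm avoid the retreat? Could some policy class make it harmless? We show that neither is possible, and then examine the role of $V$.

### 6.1 Every class has a valley

Consider the rules $\mathbf 1\{x\le c\}$ with $X$ uniform on $[0,1]$. Let $\tau=-1$ on the left half and $\tau=1$ on the right half. Treating no one and treating everyone are both optimal, but any path between them passes through the worst rule. The next lemma finds a similar valley in every class. Write $\overline\Pi$ for the closure of $\Pi$ in $L_1(\mu)$.

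**Lemma 4 (Valley).** *Under Assumption 1(i), there are functions $\tau_0,h$ bounded in absolute value by $1/4$, and numbers $u\in\mathbb R$ and $\alpha\in(0,1]$, such that the following hold with $T(G)=\langle h,G\rangle-u$.*

*(i) The maximum of $\langle\tau_0,G\rangle$ over $\overline\Pi$ is attained at rules $G_+$ and $G_-$ with $T(G_+)\ge2\alpha$ and $T(G_-)\le-2\alpha$.*

*(ii) Every $G\in\overline\Pi$ with $|T(G)|\le2\alpha$ falls short of this maximum by at least $\alpha$.*

The proof shows that a class without a valley shatters arbitrarily large sets.

Tilting $\tau_0$ by a small multiple of $h$ determines which side of the valley is better. A stable algorithm needs on the order of $1/\beta$ replacements to cross. An isoperimetric inequality then bounds from below the probability that it is caught in between.

**Proposition 2 (Lower bounds).** *Under Assumption 1(i), the three lower bounds in Theorem 3 hold. Moreover, let $\alpha$ be as in Lemma 4 and let $\beta\le\alpha$. If a deterministic $\beta$-stable algorithm has worst-case regret at most $\alpha/2$, then under some $P\in\mathcal P$ its loss is at least $\alpha$ with probability at least $\alpha/(4C_0\beta\sqrt n)$. Here $C_0$ is a universal constant.*

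### 6.2 The role of complexity

Theorem 2 rules out learning when $Vn\beta^2\to0$. The factor $V$ cannot be improved in general.

**Proposition 3 (Sharp dependence on $V$).** *Let $\mu$ be uniform on $[0,1]$, divided into $V$ equal intervals. Let $\Pi$ contain the rules that treat an initial segment of each interval, so that its VC dimension is $V$. For a universal constant $C$,*
$$\mathfrak R_{\rm det}(n,\beta)\le C\big\{\sqrt{V/n}+(Vn\beta^2)^{-1/2}\big\}.$$

A richer class can thus be easier to learn stably, because each observation can be confined to a small part of the rule.

## 7. Discussion

Barnhard et al. (2026) show that stability limits sampling risk, and they obtain it by randomizing treatment. For a fixed VC class, some randomization is necessary for their variance bound and regret to vanish together. It can occur at the level of the individual or, at a slower rate, once before the experiment. A researcher who can do neither obtains better worst-case rates for both regret and variance by giving up stability.

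Our algorithm uses the covariate distribution, and we have not addressed its computational cost. The constants in Theorem 3 depend on the class. Example 3 shows that the obstacle survives correct specification, but we have not determined the rates in correctly specified models when $n\beta^2\to\infty$.

---

# Appendix

We use the following published results.

- **(F1)** A class of VC dimension $V\ge1$ has $N(\epsilon)\le e(V+1)(2e/\epsilon)^V\le(30/\epsilon)^V$ for $0<\epsilon\le1$ (Haussler, 1995). In particular, $\overline\Pi$ is compact.
- **(F2)** If a centered function $F$ of $n$ independent observations changes by at most $c$ under one replacement, then $\mathbb Ee^{\lambda F}\le e^{\lambda^2nc^2/8}$ for all real $\lambda$ (McDiarmid, 1989). Hence the maximum of $N$ such functions has mean at most $\sqrt{nc^2\log N/2}$.
- **(F3)** For a finite subset $\Pi'$ of $\Pi$, we have $\mathbb E\max_{G\in\Pi'}|m^{-1}\sum_{i\le m}\widetilde Y_iG(X_i)-\langle\tau,G\rangle|\le C\sqrt{V/m}$, with $C$ universal (Kitagawa and Tetenov, 2018, Lemmas A.1 and A.4).
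- **(F4)** Let $\varepsilon$ be uniform on $\{-1,1\}^n$, and let $\varepsilon^{(i)}$ reverse its $i$th sign. For a universal $C_0$, every real function $f$ satisfies
$$\mathbb E|f(\varepsilon)-\mathbb Ef(\varepsilon)|\le C_0\,\mathbb E\Big[\sum_i\{f(\varepsilon)-f(\varepsilon^{(i)})\}^2\Big]^{1/2},$$
with the square root inside the expectation (Talagrand, 1993; Ben Efraim and Lust-Piquard, 2008).

## A. Proofs for Section 3

**Proof of Lemma 1.**

1. *A fixed point exists.* The set $\mathcal G$ is convex, and it is compact and metrizable in the weak topology of $L_2(\mu)$. Define $\Phi:\mathcal G\to\mathcal G$ by letting $\Phi(g)$ be the mean of $A(S)$ under $P_{c(g_0-g)}$. Let $Q$ be the law of one observation under $P_0$. For $f\in L_2(\mu)$,
$$\langle f,\Phi(g)\rangle=\int\langle f,A(S)\rangle\prod_{i=1}^n\big[1+c\,\widetilde y_i\{g_0(x_i)-g(x_i)\}\big]\,dQ^n.$$
If $g_k\to g$ weakly, each factor converges weakly in $L_2(Q)$. The products are bounded by $2^n$ and converge against product functions, whose span is dense in $L_2(Q^n)$. They therefore converge weakly, so $\Phi$ is weakly continuous. The Schauder–Tychonoff theorem gives $g$ with $\Phi(g)=g$.

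2. *The recommendation concentrates.* Let $\mathcal N$ be a smallest $\epsilon$-net of $\mathcal H$. Since $\mathbb E\{A(S)\}=g$ and $|A(S)-g|\le1$,
$$\mathbb E\|A(S)-g\|_2^2=\mathbb E\langle A(S),A(S)-g\rangle\le\epsilon+\mathbb E\max_{G\in\mathcal N}\langle G,A(S)-g\rangle.$$
Each term in the maximum is centered and changes by at most $\beta$ under one replacement. Apply (F2). ∎

**Proof of Theorem 1.**

1. *Convexity is necessary.* Let $g_0$ be a convex combination of two members of $\mathcal H$. Apply Lemma 1 to $A_n$ with $c=1$. Regret in the resulting population is at least $\langle\tau,g_0-g\rangle=\|g_0-g\|_2^2$. Consequently,
$$\inf_{G\in\mathcal H}\|G-g_0\|_2^2\le\mathbb E\|A_n(S)-g_0\|_2^2\le\sup_PR_P(A_n)+\epsilon+\sqrt{n\beta_n^2\log N(\epsilon)/2}.$$
Letting $n\to\infty$ and then $\epsilon\to0$ places $g_0$ in the closure of $\mathcal H$.

2. *Convexity is sufficient.* Let $m=\lceil n^{1/4}\rceil$. By total boundedness, the first $m$ terms of a dense sequence in $\mathcal H$ form an $\epsilon_n$-net with $\epsilon_n\to0$. By (F2), maximizing empirical welfare over this net on $m$ observations has regret at most $\epsilon_n+2\sqrt{2\log(2m)/m}$.

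   Average this policy over all subsamples of size $m$, as in Barnhard et al. (2026). Regret is unchanged, and the average is $(m/n)$-stable because that share of subsamples contains any given unit. The average takes finitely many values, all in the closure of $\mathcal H$. Replace each value by a member of $\mathcal H$ within $1/n$. This adds at most $1/n$ to regret and gives $\beta_n=(m+2)/n$. ∎

**Proof of Theorem 2.**

1. *The mean recommendation is nearly binary.* Apply Lemma 1 with $g_0=1/2$ and $c=2$, so that $\tau=1-2g$. Let $v=\int g(1-g)\,d\mu$. Because $A(S)$ is binary with mean $g$,
$$\mathbb E\|A(S)-g\|_2^2=v,\qquad\mathbb E\|A(S)-g\|_1=2v.$$
Taking $\epsilon=\sqrt z$ and using (F1) gives $v\le\sqrt z+\sqrt{z\log(30/\sqrt z)/2}\le\eta$.

2. *Effects are large and assignments are wrong.* We have $|\tau|\ge\tau^2=1-4g(1-g)$. Since $G^\star=\mathbf 1\{g\le1/2\}$,
$$\mathbb E\|A(S)-G^\star\|_1=\int\max(g,1-g)\,d\mu\ge1-2v.$$

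3. *Regret is near its no-data value.* For binary $G$, checking the two values of $G(x)$ gives $(1-2g)(G-g)=|G-g|-2g(1-g)$. Therefore
$$R_P(A)=\sup_{G\in\Pi}\|G-g\|_1-2v\ge\mathbb E\sup_{G\in\Pi}\|G-A(S)\|_1-4v\ge r_0-4v.$$
Constant algorithms give $\mathfrak R_{\rm det}\le r_0$. ∎

**Proof of Example 3.** The $L_1$ distance between two rules is the angle between their coefficient vectors divided by $\pi$. One replacement therefore moves the recommended vector $b(S)$ by at most $\pi\beta$.

The map $\theta\mapsto-\mathbb E_\theta\{b(S)\}$ is continuous on the unit ball, so Brouwer's theorem gives a fixed point $\theta$. At this point, the Efron–Stein inequality gives
$$1-|\theta|^2=\mathbb E|b(S)-\mathbb Eb(S)|^2\le\pi^2n\beta^2/2.$$
By symmetry, rule $b$ has welfare $c_d\,\theta^\top b$ plus a constant, where $c_d>0$. The largest possible loss is $2c_d$. Regret at the fixed point is $c_d(|\theta|+|\theta|^2)\ge2c_d|\theta|^2$. ∎

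## B. Proofs for Section 4

**Proof of Theorem 3.** Combine Propositions 1 and 2, noting that a constant algorithm with value in $\Pi$ has regret at most one. ∎

**Proof of Corollary 1.** Take $c=\alpha/2$. Under the population in Proposition 2, the loss has mean at most $\alpha/2$ and is at least $\alpha$ with probability at least $\alpha/(4C_0\beta\sqrt n)$. Its variance, which equals welfare variance, is thus at least $\alpha^3/(16C_0\beta\sqrt n)$.

For the upper bound, choose $C$ so large that the deterministic algorithm in Proposition 1 has regret at most $c$. Its loss lies in $[0,1]$, so its variance is at most its regret.

The loss of empirical welfare maximization is at most $1/n$ plus twice the maximum in (F3). That maximum has mean $O(\sqrt{V/n})$ and, by (F2), variance $O(1/n)$. Hence the loss has second moment $O(V/n)$. ∎

## C. Proofs for Section 5

**Proof of Lemma 2.**

1. *Arrange the covers in a tree.* Let $J=\lceil\log_2(Ln)\rceil$, and let $\mathcal N_j$ be the centers in Assumption 1(ii). For $1\le j\le J$, give each member of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within path distance $L2^{1-j}$. Fix a 1-Lipschitz path to that parent of duration exactly $L2^{2-j}$, pausing at the end if necessary. Delete centers at levels below $J$ that have no descendant in $\mathcal N_J$.

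2. *Assign codes.* For each remaining center in $\mathcal N_{j-1}$, fix a surjection from $\{0,1\}^{qj}$ onto its children. A code consists of blocks of lengths $q,2q,\dots,Jq$, so $K=qJ(J+1)/2$. Reading the blocks in order leads from the root to a member of $\mathcal N_J$, and every member is reached by some code. Let $\gamma_w$ travel from that member back to the root and then stay there. This proves (i).

3. *Find where paths merge.* If bit $k$ lies in block $j$, set $a_k=L2^{3-j}$. Codes that share their first $k-1$ bits have the same ancestor in $\mathcal N_{j-1}$. Both paths reach it at time $\sum_{i=j}^JL2^{2-i}<a_k$ and coincide afterward. Finally, $k\le qj^2$ gives the bound on $a_k$. ∎

**Proof of Lemma 3.** Fix neighbors $S,S'$, and use primes for quantities computed from $S'$.

1. *Comparisons move slowly.* A replacement changes each $\widehat W(G)$, and hence each $M(v)$, by at most $4/n$. In the deterministic version it may instead change one handicap by at most $2/n$. Thus $|\xi_k-\xi_k'|\le8/n$ whenever $w$ and $w'$ share their first $k-1$ bits.

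2. *The retreat absorbs a change of code.* Put $\lambda=n\beta/16$ and $s_k=(a_k-\lambda|\xi_k|)_+$. If $w=w'$, then $|s-s'|\le\beta/2$, which suffices.

   Otherwise, let $k$ be the first differing bit. Zero lies between $\xi_k$ and $\xi_k'$, so $\lambda(|\xi_k|+|\xi_k'|)\le\beta/2$. Let $\bar s=\max(s_1,\dots,s_{k-1},a_k)$. Step 1 gives $|\bar s-\bar s'|\le\beta/2$. Since $s_j\le a_k$ for $j\ge k$ and $s_k\ge a_k-\lambda|\xi_k|$, we have $0\le\bar s-s\le\lambda|\xi_k|$, and likewise for $S'$. The two paths coincide from time $a_k$ onward, so
$$\|\gamma_w(s)-\gamma_{w'}(s')\|_1\le\lambda|\xi_k|+|\bar s-\bar s'|+\lambda|\xi_k'|\le\beta.$$

3. *Averaging stabilizes the fractional version.* Use the same handicaps for both samples. Given the earlier handicaps, a first difference at bit $k$ requires $Z_k$ to fall in an interval of length at most $8/n$. This has probability at most $4/(nt_k)$, and in that case $\|G_w-G_{w'}\|_1\le2a_k$. The averages therefore differ by at most $\sum_k8a_k/(nt_k)\le\beta$. ∎

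**Proof of Proposition 1.** By Lemma 2, $\sum_kk^2a_k^p<\infty$ for every $p>0$.

1. *Decompose regret.* Choosing bit $k$ lowers $M$ by at most $|Z_k|$, so $\widehat W(G_w)$ is within $\sum_k|Z_k|$ of its maximum over codes. Retreating costs at most $s$ in welfare. Lemma 2(i) and (F3) give
$$R_P(A)\le\frac1n+C\sqrt{\frac Vn}+\sum_k\mathbb E|Z_k|+\sum_ka_k\,\mathbb P\Big(|\xi_k|<\frac{16a_k}{n\beta}\Big).\tag{1}$$
In every version, $\xi_k+Z_k$ is independent of $Z_k$.

2. *Fractional version.* The last sum in (1) is absent, and $\sum_k\mathbb E|Z_k|\le8\Sigma^2/(n\beta)$.

3. *Seeded version.* Here $\mathbb E|Z_k|\le t_k$ and $\mathbb P(|\xi_k|<x)\le x/t_k$. The two sums total at most $17(n\beta)^{-1/2}\sum_ka_k$.

4. *Deterministic version.* We may assume $n\ge4K^4$, since the finitely many other $n$ are absorbed into the constant. Then $n/(8k^4)\le|B_k|\le n/k^4$. Hence $\mathbb E|Z_k|\le1/(k^2\sqrt n)$. The values of $Z_k$ are $2/n$ apart, and each has probability at most $|B_k|^{-1/2}\le3k^2/\sqrt n$. It follows that $\mathbb P(|\xi_k|<x)\le3k^2(nx+1)/\sqrt n$. The last sum in (1) is at most
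$$\frac3{\sqrt n}\sum_kk^2a_k\Big(\frac{16a_k}\beta+1\Big)\lesssim\frac1{\beta\sqrt n}.$$
This completes the proof. ∎

## D. Proofs for Section 6

**Proof of Lemma 4.** Consider the following property.

> **(H)** Whenever $f,h$ are bounded, $G_0,G_1\in\overline\Pi$, $\langle f,G_0\rangle=\langle f,G_1\rangle$, and $\langle h,G_0\rangle<u<\langle h,G_1\rangle$, some $G\in\overline\Pi$ satisfies $\langle h,G\rangle=u$ and $\langle f,G\rangle\ge\langle f,G_0\rangle$.

Step 1 derives the lemma from a failure of (H). Steps 2–4 show that (H) contradicts finite VC dimension. Set relations are understood up to null sets.

1. *A failure of (H) gives a valley.* Let $f,h,u,G_0,G_1$ be a counterexample. Let $\phi_\pm(\lambda)$ be the maximum of $\langle f,G\rangle+\lambda T(G)$ over the compact set $\{G\in\overline\Pi:\pm T(G)\ge0\}$. The continuous function $\phi_+-\phi_-$ tends to $\pm\infty$ as $\lambda\to\pm\infty$, so it vanishes at some $\lambda$.

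   The common value is at least $\langle f,G_0\rangle$, because $\lambda T(G_0)$ or $\lambda T(G_1)$ is nonnegative. No rule with $T(G)=0$ attains this value. Thus $\tau_0=f+\lambda h$ has maximizers with $T>0$ and with $T<0$, and none with $T=0$. Rescale $\tau_0$ and $(h,u)$ by positive constants to meet the bound $1/4$. By compactness, (i) and (ii) hold for all sufficiently small $\alpha$.

2. *Under (H), differences between rules can be bisected.* Fix distinct $G_0,G_1\in\overline\Pi$, and let $E=\{G_0\ne G_1\}$. Represent each $G\in\overline\Pi$ by the set $C=\{G\ne G_0\}$. These sets form a compact family $\mathcal C$ containing $\emptyset$ and $E$. Since $\int_Cf\,d\mu=\langle(1-2G_0)f,G-G_0\rangle$, their indicators also satisfy (H).

   Take $C_0\subseteq C_1$ in $\mathcal C$ such that $B=C_1\setminus C_0$ has positive measure. Let $f$ be bounded, vanish outside $B$, and integrate to zero. We claim that some $C\in\mathcal C$ satisfies
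$$C_0\subseteq C\subseteq C_1,\qquad\mu(C\cap B)=\mu(B)/2,\qquad\int_Cf\,d\mu\ge0.\tag{2}$$
The function $f+j(\mathbf 1_{C_0}-\mathbf 1_{\mathcal X\setminus C_1})$ integrates to $j\mu(C_0)$ over both $C_0$ and $C_1$. Apply (H) to it with $h=\mathbf 1_B$ and $u=\mu(B)/2$. We obtain $C^j\in\mathcal C$ with $\mu(C^j\cap B)=\mu(B)/2$ and
$$\int_{C^j}f\,d\mu\ge j\{\mu(C_0\setminus C^j)+\mu(C^j\setminus C_1)\}.$$
The left side is bounded, so any limit point as $j\to\infty$ satisfies (2).

3. *Under (H), almost every pair of points can be separated in both orders.* Let $\mathcal C_0$ be a countable dense subset of $\{C\in\mathcal C:C\subseteq E\}$, with fixed representatives. Define
$$N=\{(x,x')\in E^2:\text{no }C\in\mathcal C_0\text{ has }x\in C\text{ and }x'\notin C\}.$$
Write $\nu(B,B')=\mu^{\otimes2}\{N\cap(B\times B')\}$. Then $\nu(C,E\setminus C)=0$ for $C\in\mathcal C_0$ and, by density, for every $C\in\mathcal C$ contained in $E$.

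   Given $C_0\subseteq C_1\subseteq E$ as in Step 2, apply (2) with
$$f(x)=\mathbf 1_B(x)\int_B\{\mathbf 1_N(x,x')-\mathbf 1_N(x',x)\}\,d\mu(x').$$
Let $B'=B\cap C$ and $B''=B\setminus C$. Then
$$0\le\int_Cf\,d\mu=\nu(B',B'')-\nu(B'',B').$$
The first term on the right is zero, so the second is zero as well. Hence $\nu(B,B)=\nu(B',B')+\nu(B'',B'')$.

   Start from the pair $(\emptyset,E)$ and repeat this argument on $(C_0,C)$ and $(C,C_1)$. After $j$ rounds, $\nu(E,E)$ is a sum of $2^j$ terms, each at most $4^{-j}$. Thus $N$ and its transpose are null.

4. *Under (H), the VC dimension is infinite.* Say that sets $E_1,\dots,E_k$ of positive measure are *shattered* if, for each $\sigma\in\{0,1\}^k$, some $G_\sigma\in\overline\Pi$ equals $\sigma_i$ on $E_i$ for every $i$. Two distinct rules provide one shattered set.

   Suppose $E_1,\dots,E_k$ are shattered. For each $\sigma\in\{0,1\}^{k-1}$, apply Step 3 to $G_{\sigma0}$ and $G_{\sigma1}$. This gives a countable family of rules that equal $\sigma_i$ on $E_i$ for $i<k$. For almost every $(x,x')\in E_k^2$, one member takes the values $(1,0)$ at $(x,x')$ and another takes the values $(0,1)$.

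   There are countably many ways to select these two members for all $\sigma$. Some selection therefore works on a set of pairs of positive measure. Its requirements on $x$ and on $x'$ are separate, so that set is a product $E'\times E''\subseteq E_k^2$. The rules $G_{\sigma0}$ and $G_{\sigma1}$ supply the values $(0,0)$ and $(1,1)$. Hence $E_1,\dots,E_{k-1},E',E''$ are shattered.

   By induction, $k=V+1$ sets are shattered. Approximate each $G_\sigma$ by a member of $\Pi$ within $2^{-k-1}\min_i\mu(E_i)$. Each $E_i$ contains a point at which all $2^k$ approximations take the prescribed value. These $k$ points are shattered by $\Pi$, a contradiction. ∎

**Proof of Proposition 2.** In Steps 1–3, let $A$ be seeded or deterministic, with expectations including any seed. Let $r>0$ be an upper bound on its worst-case regret. We may assume $r\le\alpha/2$, since otherwise $r$ already exceeds a constant.

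1. *The algorithm must cross the valley.* For $|t|\le1$, let $\tau_t=\tau_0+th$, and use the subscript $t$ for the population $P_{\tau_t}$. Let $\ell_t(G)\ge0$ be the loss of $G\in\Pi$. Comparing $G$ with $G_+$ or $G_-$ gives
$$\ell_t(G)\ge\ell_0(G)+2\alpha|t|-tT(G).$$
Let $F$ be $T\{A(S)\}$ clipped to $[-\alpha,\alpha]$, and let $B$ be the event $|T\{A(S)\}|\le2\alpha$. The loss is then at least $\alpha\mathbf 1_B$ and at least $\alpha|t|-tF$. With $\varphi(t)=\mathbb E_tF$ and $t_1=2r/\alpha\le1$, we obtain
$$\mathbb P_t(B)\le r/\alpha,\qquad\varphi(t_1)\ge\alpha/2,\qquad\varphi(-t_1)\le-\alpha/2.$$
The function $\varphi$ is a polynomial. It therefore has a zero in $[-t_1,t_1]$, and
$$\max_{|t|\le1}\varphi'(t)\ge\alpha^2/(4r).\tag{3}$$

2. *Information limits the slope.* Differentiating the density gives
$$\varphi'(t)=\sum_i\mathbb E_t(F\sigma_i),\qquad\sigma_i=\frac{\widetilde Y_ih(X_i)}{1+\widetilde Y_i\tau_t(X_i)}.$$
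The $\sigma_i$ are independent, centered, and bounded in absolute value by $1/2$. By Cauchy–Schwarz, $\varphi'\le\alpha\sqrt n/2$, so (3) gives $r\ge\alpha/(2\sqrt n)$. This proves the seeded and deterministic bounds when $\beta>\alpha$.

3. *Stability limits the slope.* Suppose $\beta\le\alpha$. One replacement changes $T\{A(S)\}$ by at most $\beta$, and outside $B$ it cannot change the clipped value. For all neighbors, with the seed held fixed,
$$|F(S)-F(S')|\le\beta\,\mathbf 1_B(S).\tag{4}$$
Let $S^{(i)}$ replace observation $i$ by an independent copy. Since $F(S^{(i)})$ is independent of $\sigma_i$,
$$\varphi'(t)=\sum_i\mathbb E_t\big[\{F(S)-F(S^{(i)})\}\sigma_i\big]\le\frac{n\beta}2\,\mathbb P_t(B)\le\frac{n\beta r}{2\alpha}.$$
Together with (3), this gives $r^2\ge\alpha^3/(2n\beta)$, the seeded bound.

4. *Without a seed, the sample alone must choose the side.* Let $A$ be deterministic, keep $\beta\le\alpha$, and take $t$ with $\varphi(t)=0$. Since $|F|=\alpha$ outside $B$, we have $\mathbb E_t|F|\ge\alpha/2$.

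   Draw two independent samples and independent uniform signs $\varepsilon$. Let $S^\varepsilon$ take observation $i$ from the first sample if $\varepsilon_i=1$ and from the second otherwise. Then $S^\varepsilon$ and $S^{-\varepsilon}$ are independent samples. Conditional on the two original samples, apply (F4) to $f(\varepsilon)=F(S^\varepsilon)$. By Jensen's inequality and (4),
$$\frac\alpha2\le\mathbb E_t|F|\le\mathbb E|f(\varepsilon)-f(-\varepsilon)|\le2\,\mathbb E|f-\mathbb E_\varepsilon f|\le2C_0\beta\sqrt n\,\mathbb P_t(B).$$
The loss is at least $\alpha$ on $B$. This proves the probability statement and gives $r\ge\alpha^2/(4C_0\beta\sqrt n)$.

5. *The fractional bound needs no valley.* Take distinct $G_0,G_1\in\Pi$. Redefine $\tau_0=0$, $h=(G_1-G_0)/4$, $\alpha=\|G_1-G_0\|_1/8$, and $F=\langle h,A(S)-(G_0+G_1)/2\rangle$. For any fractional algorithm, $|F|\le\alpha$ and the loss equals $\alpha|t|-tF$. Hence (3) holds whenever $r\le\alpha/2$. The calculations in Steps 2 and 3, with $|F(S)-F(S')|\le\beta$ in place of (4), give $\varphi'\le\min(\alpha\sqrt n,n\beta)/2$. Therefore $r\ge\max\{\alpha/(2\sqrt n),\alpha^2/(2n\beta)\}$. ∎

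**Proof of Proposition 3.** Let $n'=\lfloor n/V\rfloor$, $\beta'=\min(1,V\beta/2)$, and $m=\lceil n/2\rceil$. The claim is trivial when $n'$ is below a universal constant, so assume otherwise.

Within each interval $I$, initial segments satisfy Assumption 1 under the conditional covariate law, with universal constants. Run the deterministic algorithm there with $(n',\beta')$ in place of $(n,\beta)$, and with the score
$$\widehat W_I(G)=\frac Vm\sum_{i\le m}\widetilde Y_iG(X_i)\mathbf 1\{X_i\in I\}.$$
Give each interval its own handicap blocks. These use fewer than $Vn'/3\le n/3$ of the remaining observations.

The proofs of Lemma 3 and Proposition 1 use three properties of the score. It must be independent of the handicaps, which holds here. One replacement must change it by at most $4/n'$, which holds because $2V/m\le4/n'$. Its expected maximal error must be $O(n'^{-1/2})$. If $N_I$ of the first $m$ observations fall in $I$, symmetrization and Doob's inequality bound that error by $(4V/m)\,\mathbb E\sqrt{N_I}\le4\sqrt{V/m}$.

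Each component is thus $\beta'$-stable under the conditional law and has conditional regret $O\{1/(\beta'\sqrt{n'})\}$. One replacement affects at most two components, so the combined algorithm has stability $2\beta'/V\le\beta$. Averaging the conditional regrets proves the bound. ∎
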